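# A short proof of the characterization of the value function for control problems with time-measurable dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider a Mayer problem with a compact control set and a bounded lower semicontinuous final cost, whose dynamics is bounded, measurable in time, uniformly Lipschitz in the state and continuous in the control. Briani and Zidani showed that the lower semicontinuous envelope of the value function is the unique bounded $L^1$-bilateral viscosity solution of the Hamilton-Jacobi-Bellman equation. We give a short, self-contained proof under the same assumptions. Uniqueness follows from one identity: the minimum of a solution over the closed reachable set is constant in time. No regularization of the solution, comparison principle or viability theorem is used. The method also gives their uniqueness theorem for Hamiltonians that are convex and Lipschitz in the gradient and satisfy the usual Lipschitz condition in the state.

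**Keywords:** Optimal control, time-measurable Hamiltonians, lower semicontinuous viscosity solutions, reachable sets.

**AMS Classification:** 49L25, 35F21, 49J15

## 1 Introduction

This paper concerns the Hamilton-Jacobi-Bellman (HJB) characterization of a value function when the dynamics is only measurable in time and the final cost is only lower semicontinuous (lsc). Briani and Zidani [4] were led to this situation by control problems with BV trajectories. There, the graph completion of Dal Maso and Rampazzo [7] replaces a measure in the state equation by time-measurable coefficients, and a target makes the cost discontinuous.

The system under study is

$$\dot y(t)=\mathcal F(t,y(t),\alpha(t))\quad\text{for a.e. }t\in(0,T),\tag{1}$$

where the control $\alpha$ is measurable with values in a nonempty compact set $A\subset\mathbb R^m$. The value function is

$$\vartheta(x,\tau):=\inf\{\varphi(y(T)) : y\text{ solves (1) for some }\alpha,\ y(\tau)=x\},\tag{2}$$

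and $\mathcal V$ denotes its lsc envelope in $(x,\tau)$. The associated HJB equation is

$$-u_t+H(t,x,Du)=0\ \text{ in }\mathbb R^N\times(0,T),\qquad u(\cdot,T)=\varphi,\tag{3}$$

with

$$H(t,x,p)=\sup_{a\in A}\{-p\cdot\mathcal F(t,x,a)\}.\tag{4}$$

The main result of [4], Theorem 3.2 there, states that $\mathcal V$ is the unique $L^1$-bilateral viscosity solution of (3), under the assumptions recalled in Section 2. This notion of solution combines those of Ishii [10] and Lions and Perthame [14], for $t$-measurable Hamiltonians, with those of Barron and Jensen [2] and Frankowska [8], for lsc data.

The proofs of such results that we know follow one of two routes. The first regularizes one solution by inf-convolution, shows that the result is an approximate subsolution in the usual sense, and applies a comparison principle; see [1, 2] and, more recently, [11]. The proof in [4] is of this type. It relies on an adaptation of a lemma of [1], which is not written out, and on the comparison theorem of [10]. The second route applies viability and invariance theorems to the epigraph of a solution; see [8, 15] for continuous data and [3, 9] for discontinuous or measurable time dependence.

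Our proof needs neither set of tools. Let $R(t)$ be the closed reachable set from a given initial point and time. We show that, at all later times $t<T$, every solution $u$ satisfies

$$\min_{R(t)}u(\cdot,t)=\min_{R(T)}\varphi .\tag{5}$$

This identity determines $u$. To prove it, we add to $u$ a logarithmic penalization of the distance to $R(t)$ and apply the definition of solution once, at a minimum point. The two inequalities in (5) are obtained together. Existence and uniqueness both rest on the same elementary lemma, in which a control is switched before a given time for existence, and after it for uniqueness. Apart from calculus and compactness in $\mathbb R^N$, we use only Carathéodory's existence and uniqueness theorem for ordinary differential equations.

Several ingredients come from earlier work. The closest is the measurable viability theory of Frankowska, Plaskacz and Rzeżuchowski [9], where the distance between a tube and a reachable set is estimated by a Gronwall argument. Pairing a solution with a solution of the adjoint equation through $\min_x(u+w)$ is an idea of idempotent analysis [12]. The switched control is the extremal aiming control of Krasovskii and Subbotin [13]. The minimization in Lemma 3.1 is a form of the subgradient criterion for Lipschitz continuity [5], and logarithmic functionals are familiar in the study of flows [6]. Our contribution is the direct proof that results from combining these ideas through the two-sided estimate (11) below.

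Section 2 states the theorem and shows that $\mathcal V$ is a solution. Subsections 3.1 and 3.2 prove uniqueness. Subsection 3.3, which is not needed for the main theorem, treats the general convex Hamiltonians of [4, Theorem 4.8].

**Notations.** We write $B_r(x)$ for the closed ball with center $x$ and radius $r$. Integrals are oriented, so that $\int_{t_0}^t=-\int_t^{t_0}$. A minimum with no indicated range is taken over $\mathbb R^N$.

## 2 The optimal control problem with time-measurable dynamics

We first prove the switching lemma. We then state the characterization and prove its existence part.

### 2.1 The state equation

The assumptions are those of [4], restricted to the time interval $[0,T]$.

**(HF1)** The map $\mathcal F:[0,T]\times\mathbb R^N\times A\to\mathbb R^N$ is measurable with respect to $t$ and continuous with respect to $(x,a)$.

**(HF2)** For some $k>0$ and a.e. $t$, all the maps $\mathcal F(t,\cdot,a)$, $a\in A$, are $k$-Lipschitz.

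**(HF3)** $|\mathcal F|\le K$ for some $K>0$.

By Carathéodory's theorem, for each control, (1) has a unique solution through any given point, both forward and backward in time. A *trajectory* will always mean a solution of (1) on the whole of $[0,T]$. Trajectories are $K$-Lipschitz. The Hamiltonian (4) is measurable in $t$ and satisfies, for a.e. $t$,

$$|H(t,x,p)|\le K|p|,\qquad |H(t,x,p)-H(t,z,q)|\le k|p|\,|x-z|+K|p-q|.\tag{6}$$

**Lemma 2.1 (Switching).** *Assume (HF1)-(HF3). Let $y$ be a trajectory, $t_0\in(0,T)$, $y_0=y(t_0)$ and $p\in\mathbb R^N$. There are a trajectory $y^+$ equal to $y$ on $[0,t_0]$ and a trajectory $y^-$ equal to $y$ on $[t_0,T]$ such that*

$$\pm\Big(p\cdot(y^\pm(t)-y_0)+\int_{t_0}^tH(s,y_0,p)\,ds\Big)\le kK|p|\,(t-t_0)^2\qquad\forall t\in[0,T].\tag{7}$$

**Proof.** Put $\kappa=kK|p|$ and let $(a_i)$ be a dense sequence in $A$. For $t\ne t_0$, let $\alpha_*(t)$ be the first $a_i$ such that

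$$p\cdot\mathcal F(t,y_0,a_i)+H(t,y_0,p)\le\kappa|t-t_0|.$$

This defines a measurable control. Let $y^+$ (respectively $y^-$) be the trajectory through $(y_0,t_0)$ obtained by replacing the control of $y$ with $\alpha_*$ after (respectively before) $t_0$.

Call $E(t)$ the expression in parentheses in (7), so that $E(t_0)=0$. Since $|y^\pm(t)-y_0|\le K|t-t_0|$, (HF2) and (4) give $\dot E\ge-\kappa|t-t_0|$ a.e. Hence $E\le\kappa(t-t_0)^2$ before $t_0$, and $E\ge-\kappa(t-t_0)^2$ after $t_0$. This is (7) on the side where the control was kept. On the other side we also have $\dot E\le2\kappa|t-t_0|$, so $|E|\le\kappa(t-t_0)^2$ there. $\square$

### 2.2 The control problem

For the final cost we assume:

**(Hid)** $\varphi:\mathbb R^N\to\mathbb R$ is bounded and lsc.

**Definition 2.2** ([4, Definition 3.1]). A bounded lsc function $u:\mathbb R^N\times(0,T)\to\mathbb R$ is an *$L^1$-bilateral viscosity solution* (L1Bvs) of (3) if it has the following two properties.

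1. Whenever $b\in L^1(0,T)$, $\phi\in C^1(\mathbb R^N)$ and $u(x,t)-\int_0^tb-\phi(x)$ has a local minimum at $(x_0,t_0)$,

$$\lim_{\delta\to0^+}\ \operatorname*{ess\,sup}_{|t-t_0|\le\delta}\ \sup_{x\in B_\delta(x_0),\,q\in B_\delta(D\phi(x_0))}\{H(t,x,q)-b(t)\}\ge0,\tag{8}$$

$$\lim_{\delta\to0^+}\ \operatorname*{ess\,inf}_{|t-t_0|\le\delta}\ \inf_{x\in B_\delta(x_0),\,q\in B_\delta(D\phi(x_0))}\{H(t,x,q)-b(t)\}\le0.\tag{9}$$

2. For every $x\in\mathbb R^N$,

$$\varphi(x)=\inf\Big\{\liminf_{j\to\infty}u(x_j,t_j) : x_j\to x,\ t_j\uparrow T\Big\}.\tag{10}$$

**Theorem 2.3** ([4, Theorem 3.2]). *Under (HF1)-(HF3) and (Hid), equation (3) with the Hamiltonian (4) has exactly one L1Bvs, namely $\mathcal V$.*

**Proof.** We show here that $\mathcal V$ is a solution. Uniqueness is proved in Subsection 3.2.

The function $\mathcal V$ is bounded and lsc. We have $\mathcal V(y(t),t)\le\varphi(x)$ along any trajectory with $y(T)=x$. We also have $\vartheta(z,t)\ge\inf_{B_{K(T-t)}(z)}\varphi$ for all $(z,t)$. Since $\varphi$ is lsc, these two facts give (10).

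Let $\mathcal V-\int_0^tb-\phi$ have a local minimum at $(x_0,t_0)$, and put $p=D\phi(x_0)$. By the definition of $\mathcal V$, there are times $t_j\to t_0$ and trajectories $y_j$ such that

$$y_j(t_j)\to x_0,\qquad \varphi(y_j(T))\to\mathcal V(x_0,t_0).$$

Let $y_j^-$ be given by Lemma 2.1 at time $t_j$. Fix $t$ near $t_0$, on either side, and let $z$ be a cluster point of $(y_j^-(t))_j$. From (7) and the inequality $\vartheta(y_j^-(t),t)\le\varphi(y_j(T))$ we obtain

$$|z-x_0|\le K|t-t_0|,\qquad \mathcal V(z,t)\le\mathcal V(x_0,t_0),$$

$$p\cdot(z-x_0)\ge-\int_{t_0}^tH(s,x_0,p)\,ds-kK|p|(t-t_0)^2.$$

The first two relations and the local minimality give $\int_{t_0}^tb+\phi(z)-\phi(x_0)\le0$. Expanding $\phi$ to first order and using the third relation, we find

$$\int_{t_0}^t\big(H(s,x_0,p)-b(s)\big)\,ds\ge-o(|t-t_0|).$$

Divide by $t-t_0$. Letting $t\downarrow t_0$ gives (8), and letting $t\uparrow t_0$ gives (9). $\square$

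## 3 Uniqueness of the $L^1$-bilateral viscosity solution

In this section we use the following conditions on the Hamiltonian, labelled as in [4]. The last two are required for a.e. $t$ and all $x,z,p$.

**(H0)** $H(\cdot,x,p)\in L^1(0,T)$ for all $(x,p)$.

**(H2)** $|H(t,x,p)-H(t,z,p)|\le k(1+|p|)|x-z|$.

**(H3)** $H(t,x,\cdot)$ is convex and $L$-Lipschitz.

By (6), the Hamiltonian (4) satisfies them with $L=K$.

### 3.1 A duality lemma

Let $u$ solve (3) and let $w$ solve the adjoint equation $w_t+H(t,x,-Dw)=0$. If both are smooth, then $Du=-Dw$ at a minimum point of $(u+w)(\cdot,t)$, and so $(u+w)_t=0$ there. The next lemma is a rigorous version of this computation.

**Lemma 3.1.** *Assume (H0), (H2), (H3) and (Hid), and let $u$ be an L1Bvs of (3). Let $\sigma\in(0,T)$ and $\varepsilon>0$. Let $w\in C(\mathbb R^N\times[\sigma,T])$ tend to $+\infty$ as $|x|\to\infty$, uniformly in $t$.*

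*Suppose that, whenever $t_0\in(\sigma,T)$ and $x_0$ minimizes $(u+w)(\cdot,t_0)$, there are $p\in\mathbb R^N$, $C\ge0$ and $h\in L^1(0,T)$ such that $|h-H(\cdot,x_0,p)|\le\varepsilon$ a.e. and, on $\mathbb R^N\times[\sigma,T]$,*

$$w(x,t)\le w(x_0,t_0)-p\cdot(x-x_0)-\int_{t_0}^th+C\big(|x-x_0|^2+|t-t_0|^2\big).\tag{11}$$

*Then, for every $\tau\in(\sigma,T)$,*

$$\big|\min\,(u+w)(\cdot,\tau)-\min\,(\varphi+w(\cdot,T))\big|\le\varepsilon T.$$

**Proof.** Put $m(t)=\min\,(u+w)(\cdot,t)$ for $t\in(\sigma,T)$.

*Step 1: $m$ is $\varepsilon$-Lipschitz.* Fix $\tau\ne\tau'$ in $(\sigma,T)$ and $c>\varepsilon$. Choose a continuous function $g\ge0$ on $(\sigma,T)$ that equals $c|t-\tau|$ between $\tau$ and $\tau'$, is $C^1$ with $|g'|\ge c$ away from $\tau$, and tends to $+\infty$ at both ends. The function $u+w+g$ has compact sublevel sets in $\mathbb R^N\times(\sigma,T)$, so it attains its minimum at some point $(x_0,t_0)$.

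Suppose that $t_0\ne\tau$. By (11), $u-\int_0^tb-\phi$ has a local minimum at $(x_0,t_0)$, where

$$\phi(x)=p\cdot(x-x_0)-C|x-x_0|^2,\qquad b(t)=h(t)-2C(t-t_0)-g'(t)$$

for $t$ near $t_0$, and $b=0$ elsewhere. For a.e. $t$ with $|t-t_0|\le\delta$, and all $x\in B_\delta(x_0)$ and $q\in B_\delta(p)$, we have

$$|H(t,x,q)-b(t)-g'(t_0)|\le\varepsilon+o(1),$$

uniformly as $\delta\to0$. Thus (8) and (9) give $|g'(t_0)|\le\varepsilon<c$, a contradiction.

Hence $t_0=\tau$, and therefore $m(\tau)\le m(\tau')+c|\tau'-\tau|$. Let $c\downarrow\varepsilon$ and exchange $\tau$ and $\tau'$.

*Step 2: $m(T^-)=\min\,(\varphi+w(\cdot,T))$.* The limit $m(T^-)$ exists by Step 1. If $x_j\to x$ and $t_j\uparrow T$, then $m(T^-)\le\liminf_j u(x_j,t_j)+w(x,T)$. By (10), $m(T^-)\le\varphi(x)+w(x,T)$ for every $x$.

Conversely, let $t_j\uparrow T$ and let $x_j$ realize $m(t_j)$. The sequence $(x_j)$ is bounded, by the growth of $w$. At a cluster point $x$, (10) gives $m(T^-)\ge\varphi(x)+w(x,T)$.

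The two steps together prove the lemma. $\square$

### 3.2 Uniqueness for the control problem

For $n\ge1$ set

$$\psi_n(z)=\frac1n\log\big(1+e^{n^2}|z|^2\big).$$

This function is nonnegative, vanishes at $0$, tends to $+\infty$ at infinity, and has bounded first and second derivatives. Moreover,

$$|z|\,|D\psi_n(z)|\le\frac2n,\qquad\qquad \psi_n(z)\le M\ \Longrightarrow\ |z|\le e^{n(M-n)/2}.\tag{12}$$

If $p=-D\psi_n(x_0-y_0)$, Taylor's formula gives, for all $x$ and $z$,

$$\psi_n(x-z)\le\psi_n(x_0-y_0)-p\cdot(x-x_0)+p\cdot(z-y_0)+\|D^2\psi_n\|_\infty\big(|x-x_0|^2+|z-y_0|^2\big).\tag{13}$$

**Proposition 3.2.** *Under the assumptions of Theorem 2.3, let $u$ be an L1Bvs of (3). Fix $\zeta\in\mathbb R^N$ and $\sigma\in(0,T)$, and let $R(t)$ be the closure of $\{y(t): y\text{ is a trajectory with }y(\sigma)=\zeta\}$. Then (5) holds for every $t\in(\sigma,T)$.*

**Proof.** We apply Lemma 3.1 to

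$$w_n(x,t):=\min_{z\in R(t)}\psi_n(x-z)=\inf_{y(\sigma)=\zeta}\psi_n(x-y(t)).$$

As an infimum of equi-Lipschitz functions, $w_n$ is continuous. It has the required growth because $R(t)\subset B_{KT}(\zeta)$.

Given $x_0$ and $t_0\in(\sigma,T)$, choose $y_0\in R(t_0)$ with $w_n(x_0,t_0)=\psi_n(x_0-y_0)$, and put

$$p=-D\psi_n(x_0-y_0),\qquad h=H(\cdot,y_0,p).$$

By (6) and (12),

$$|h-H(\cdot,x_0,p)|\le k|p|\,|x_0-y_0|\le 2k/n\quad\text{a.e.}$$

Take trajectories $y_j$ with $y_j(\sigma)=\zeta$ and $y_j(t_0)\to y_0$, and let $y_j^+$ be given by Lemma 2.1 at time $t_0$. Since $\sigma<t_0$, we still have $y_j^+(\sigma)=\zeta$. For $t\in[\sigma,T]$, any cluster point $z$ of $(y_j^+(t))_j$ therefore lies in $R(t)$ and satisfies

$$|z-y_0|\le K|t-t_0|,\qquad p\cdot(z-y_0)\le-\int_{t_0}^th+kK|p|(t-t_0)^2.$$

As $w_n(x,t)\le\psi_n(x-z)$, inserting these bounds in (13) gives (11). Lemma 3.1 now yields

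$$\big|\min\,(u+w_n)(\cdot,t)-\min\,(\varphi+w_n(\cdot,T))\big|\le 2kT/n\qquad\forall t\in(\sigma,T).$$

To conclude, observe that $\min\,(f+w_n(\cdot,s))\to\min_{R(s)}f$ for every bounded lsc $f$ and every $s\in[\sigma,T]$. Indeed, the left side is at most $\min_{R(s)}f$, since $w_n(\cdot,s)$ vanishes on $R(s)$. Its minimizers $x_n$ thus satisfy $w_n(x_n,s)\le2\|f\|_\infty$, so they approach the compact set $R(s)$ by (12). Hence $\liminf_n f(x_n)\ge\min_{R(s)}f$. $\square$

**End of the proof of Theorem 2.3.** Let $u$ be an L1Bvs. Fix $(\xi,\tau)\in\mathbb R^N\times(0,T)$ and a trajectory $\bar y$ with $\bar y(\tau)=\xi$. For $0<\sigma<\tau$, let $R_\sigma$ be the closed reachable set from $(\bar y(\sigma),\sigma)$. Then

$$\xi\in R_\sigma(\tau)\subset B_{2K(\tau-\sigma)}(\xi).$$

The lower semicontinuity of $u$ and Proposition 3.2 give

$$u(\xi,\tau)=\lim_{\sigma\uparrow\tau}\ \min_{R_\sigma(\tau)}u(\cdot,\tau)=\lim_{\sigma\uparrow\tau}\ \min_{R_\sigma(T)}\varphi.$$

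The last expression does not involve $u$. Since $\mathcal V$ is also a solution, $u=\mathcal V$. $\square$

**Remark 1.** With a quadratic penalty, the error $k|p|\,|x_0-y_0|$ would be proportional to the penalty itself. Such an error is usually absorbed by an exponential weight or a Gronwall argument. The logarithm makes it at most $2k/n$, which is why one Lipschitz estimate gives both inequalities in (5).

### 3.3 Uniqueness for general convex Hamiltonians

Lemma 3.1 does not require $H$ to have the form (4), so only the construction of $w_n$ has to change. Instead of an exact control representation of $H$, such as those in [16], we use the tangent planes of a mollification of $H$.

**Theorem 3.3** ([4, Theorem 4.8]). *Under (H0), (H2), (H3) and (Hid), equation (3) has at most one L1Bvs.*

The further assumption (H1) of [4] is a consequence of (H2) and (H3).

**Proof.** Let $u$ be an L1Bvs and fix $(\xi,\tau)\in\mathbb R^N\times(0,T)$. For integers $n>1/\tau$, put $\sigma=\tau-1/n$.

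*Step 1: construction of $w_n$.* Let $G(t,x,\cdot)$ be the convolution of $H(t,x,\cdot)$ with a smooth probability density supported in $B_{1/n}(0)$. Then $G$ is convex and smooth in $p$, with $|G-H|\le L/n$ and $|G_p|\le L$. For fixed $p$, (H2) shows that $G$ and $G_p$ are Lipschitz in $x$, uniformly for a.e. $t$.

For each step function $a:[\sigma,T]\to\mathbb R^N$, solve

$$\dot y=-G_p(t,y,a),\qquad \dot\ell=a\cdot G_p(t,y,a)-G(t,y,a),\qquad y(\sigma)=\zeta,\quad \ell(\sigma)=0.$$

Here $\zeta$ is chosen, by solving backward from $\tau$, so that the solution $\bar y$ for $a\equiv0$ satisfies $\bar y(\tau)=\xi$. By convexity, for every $p$,

$$\dot\ell+p\cdot\dot y+G(t,y,p)\ge0\quad\text{a.e., with equality where }a(t)=p.\tag{14}$$

Every $y$ is $L$-Lipschitz, stays in $B_{2LT}(\xi)$, and satisfies $|y(\tau)-\xi|\le2L/n$. In particular,

$$|G(t,y(t),0)|\le\gamma(t):=|H(t,\xi,0)|+2kLT+L,$$

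where $\gamma\in L^1(0,T)$ does not depend on $n$. Taking $p=0$ in (14) gives $\dot\ell\ge-\gamma$, and $|\dot\ell|\le\gamma$ where $a=0$. Define

$$w_n(x,t):=\inf_a\{\ell(t)+\psi_n(x-y(t))\}.$$

This function is finite, is Lipschitz in $x$ uniformly in $t$, and has the growth required in Lemma 3.1. It is continuous because, for $s<t$,

$$|w_n(x,t)-w_n(x,s)|\le\int_s^t\big(\gamma+L\|D\psi_n\|_\infty\big).$$

One of these two inequalities follows from $\dot\ell\ge-\gamma$, and the other from switching to $a=0$ at time $s$.

*Step 2: verification of (11).* Let $t_0\in(\sigma,T)$ and let $x_0$ minimize $(u+w_n)(\cdot,t_0)$. Take a minimizing sequence $(y_j,\ell_j)$ for $w_n(x_0,t_0)$ such that $y_j(t_0)$ converges, say to $y_0$. Then

$$\ell_j(t_0)\to w_n(x_0,t_0)-\psi_n(x_0-y_0).$$

Put $p=-D\psi_n(x_0-y_0)$ and $h=G(\cdot,y_0,p)$, and switch each control to the constant $p$ after $t_0$. Integrating (14) gives, for $t$ on either side of $t_0$,

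$$\ell_j(t)-\ell_j(t_0)+p\cdot(y_j(t)-y_j(t_0))\le-\int_{t_0}^tG(s,y_j(s),p)\,ds.$$

As $j\to\infty$, the upper limit of the right side is at most $-\int_{t_0}^th+kL(2+|p|)(t-t_0)^2$. Adding (13) with $z=y_j(t)$ and letting $j\to\infty$ gives (11).

Comparing $x_0$ with the competitor $\bar y(t_0)$ shows that

$$\psi_n(x_0-y_0)\le M:=2\|u\|_\infty+2\|\gamma\|_{L^1}.$$

By (12), $|x_0-y_0|\le r_n:=e^{n(M-n)/2}$. Using (H2) and (12) again, we obtain

$$|h-H(\cdot,x_0,p)|\le\frac Ln+k(1+|p|)|x_0-y_0|\le\varepsilon_n:=\frac{L+2k}{n}+kr_n.$$

Thus Lemma 3.1 applies with $\varepsilon=\varepsilon_n$, and $\varepsilon_n\to0$.

*Step 3: conclusion.* Let $x_n$ minimize $(u+w_n)(\cdot,\tau)$. Step 2 with $t_0=\tau$ gives $|x_n-\xi|\le r_n+2L/n$. Moreover,

$$u(x_n,\tau)-\int_{\tau-1/n}^\tau\gamma\ \le\ \min\,(u+w_n)(\cdot,\tau)\ \le\ u(\xi,\tau)+\int_{\tau-1/n}^\tau\gamma.$$

Since $u$ is lsc, the middle term tends to $u(\xi,\tau)$. By Lemma 3.1,

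$$u(\xi,\tau)=\lim_{n\to\infty}\min\,(\varphi+w_n(\cdot,T)).$$

The functions $w_n$ do not depend on $u$, so the solution is unique. $\square$
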